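\documentclass{amsart}
\usepackage{amssymb}
\usepackage{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\N}{\mathbb N}
\newcommand{\R}{\mathbb R}

\title[A Short Proof of the Jaffe--Raban Theorem]{Compact Sets, Hall's Condition, and a Short Proof of the Jaffe--Raban Duality Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{60A10, 28A35, 60E15}
\keywords{couplings, eventual domination, marriage theorem, preorders, Strassen's theorem, supermodularity}

\begin{document}

\begin{abstract}
Jaffe and Raban proved that, for an $F_\sigma$ preorder on a Polish space, the infimal probability with which a coupling of $\mu$ and $\nu$ violates the order equals the maximum of $\mu-\nu$ over monotone Borel sets. They also showed that the infimum need not be attained.

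We give a short elementary proof, which constructs the maximizing set directly as the upward closure of the lower limit of a sequence of compact sets. Its optimality follows from one inclusion--exclusion inequality, and the only duality result we quote is the finite max-flow min-cut theorem. The construction also shows that the maximizer can be taken to be $F_\sigma$.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Background}

Let $\mu,\nu$ be Borel probability measures on a Polish space $S$. Write $\Pi(\mu,\nu)$ for the set of their \textit{couplings}, the Borel probability measures on $S\times S$ with first marginal $\mu$ and second marginal $\nu$. A \textit{preorder} is a reflexive and transitive relation $R\subseteq S\times S$. We write $R^*$ for its family of \textit{monotone} Borel sets, those $A\subseteq S$ for which no pair $(x,y)\in R$ has $x\in A$ and $y\notin A$.

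Each monotone set limits the mass that a coupling can place on $R$. Indeed, integrating $\mathbf 1_A(x)-\mathbf 1_A(y)\le 1-\mathbf 1_R(x,y)$ gives
\begin{equation}\label{eqn:weak}
 \mu(A)-\nu(A)\le 1-\pi(R)\qquad\text{for all }A\in R^*,\ \pi\in\Pi(\mu,\nu).
\end{equation}
For closed preorders, Strassen's theorem \cite{Strassen,Lindvall} says that there is no other obstruction. Equivalence relations that are not closed were studied in \cite{Jaffe,PratelliRigo}. More recently, Jaffe and Raban \cite{JR} showed that \eqref{eqn:weak} is sharp for every preorder that is $F_\sigma$, that is, a countable union of closed sets. Their motivating case is the eventual domination of one stochastic process by another.

\subsection{Problem Statement}

Suppose that closed sets $R_n$ increase to $R$. Strassen's work supplies a nearly optimal obstruction for each $R_n$. These obstructions need not converge, and the problem is to extract from them one Borel set that is exactly monotone and exactly optimal for $R$.

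The proof in \cite{JR} works with functions in place of sets. It starts from Kantorovich duality for bounded Borel costs. It then removes one of the two potentials by a $c$-transform, which calls for analytic sets and a Borel approximation. A maximizing function is found as a weak limit in $L^2$ and corrected on a null set with the Haydon--Shulman theorem \cite{HS}. Finally, its level sets are taken.

A second route can be assembled from older results on general relations, where the dual variable is a pair of sets. Kellerer \cite{Kellerer} established this duality for Borel relations using Choquet's capacitability theorem. Closest to the present note is work of Tsirelson \cite[Section~2]{Tsirelson}, who extended Strassen's two-set formula from closed to $F_\sigma$ subsets of the unit square. Given an optimal pair, one can shrink one of its members to a $\sigma$-compact set and take the upward closure. On this route the work lies in obtaining the pair, and in particular in the continuity of the dual value along increasing unions. That continuity is proved in \cite[Section~2.5]{VZP} by relaxing sets to functions and taking weak limits. A variant is proved in \cite[Appendix~A]{BLS} with Koml\'os' lemma.

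Our aim is to avoid both the relaxation and the extraction of a convergent sequence. We will see that if $K_n$ is \textit{any} compact obstruction for $R_n$ that is within $2^{-n}$ of optimal, then the upward closure of $\liminf_n K_n$ is a maximizer. Equality of the two values, attainment and measurability are thus obtained together.

\subsection{Main Results}

We prove the following, which is \cite[Theorem~1.1]{JR} with the added information that there is an $F_\sigma$ maximizer.

\begin{theorem}\label{thm:main}
Let $R$ be an $F_\sigma$ preorder on a Polish space $S$, and let $\mu,\nu$ be Borel probability measures on $S$. Then
\[
 \max_{A\in R^*}\big(\mu(A)-\nu(A)\big)=\inf_{\pi\in\Pi(\mu,\nu)}\big(1-\pi(R)\big),
\]
and the maximum is attained at an $F_\sigma$ set. For some choices of $S,R,\mu,\nu$ the infimum is not attained.
\end{theorem}

From measure theory we use three textbook facts about probability measures on Polish spaces: inner regularity by compact sets, Prokhorov's theorem and the portmanteau theorem \cite{Billingsley}. The only other input is the max-flow min-cut theorem \cite{FF}, that in a finite network the largest value of a flow equals the smallest capacity of a cut. We prove even the classical closed case. No result of \cite{JR} is used. In particular, we neither need nor reprove their Theorem~1.2 on general cost functions.

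The devices in the proof are familiar, and our contribution is to combine them. Inequality \eqref{eqn:super} below is the supermodularity of the deficiency, standard in matching theory \cite[Section~1.3]{LP}. Summing errors $2^{-n}$ through such an inequality is the method of a well-known proof of the Hahn decomposition, and of the theory of strongly subadditive capacities \cite{Choquet}. Compact sets are used to keep projections Borel in \cite[Section~3.1]{JR} as well.

Section~\ref{sec:examples} records two examples. The positive part of the theorem is proved in Section~\ref{sec:positive} and the negative part in Section~\ref{sec:negative}. Throughout, $\N=\{1,2,\ldots\}$.

\section{Examples of $F_\sigma$ Preorders}\label{sec:examples}

The first example is the model for our proof, and the second is the setting of our counterexample.

\begin{example}[equality]
If $R$ is the diagonal, then every Borel set is monotone, and the identity in Theorem~\ref{thm:main} is the coupling formula for total variation distance. A maximizer is a positive set in a Hahn decomposition of $\mu-\nu$. One can be obtained as $\liminf_n K_n$, where $K_n$ maximizes $\mu-\nu$ up to an error $2^{-n}$.
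\end{example}

\begin{example}[eventual domination]\label{ex:eventual}
On $S=\R^\N$, write $x\preceq y$ if $x_k\le y_k$ for all but finitely many $k$. This preorder is $F_\sigma$, as it is the union of the closed sets
\[
 R_n=\{(x,y): x_k\le y_k\text{ for all }k\ge n\}.
\]
Membership in a monotone set is unaffected by changing finitely many coordinates, so every nonempty monotone set is dense. The only closed monotone sets are therefore $\varnothing$ and $S$, and the $F_\sigma$ maximizer in Theorem~\ref{thm:main} cannot in general be taken closed.
\end{example}

\section{Proof of Positive Part of Theorem~\ref{thm:main}}\label{sec:positive}

For a relation $F$ and a set $K$, let
\[
 F[K]:=\{y:(x,y)\in F\text{ for some }x\in K\}.
\]
If $F\subseteq S\times S$ is closed and $K\subseteq S$ is compact, then $F[K]$ is closed. Indeed, if $(x_k,y_k)\in F$ with $x_k\in K$ and $y_k\to y$, then any subsequential limit $x\in K$ of $(x_k)$ has $(x,y)\in F$. We may therefore define
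\[
 D_F(K):=\mu(K)-\nu(F[K]),\qquad d_F:=\sup_{K\text{ compact}}D_F(K)\in[0,1],
\]
where $K=\varnothing$ is allowed. The \textit{deficiency} $D_F(K)$ is the amount by which $K$ violates Hall's marriage condition.

\subsection{Closed relations}

The next lemma is a form of \cite[Theorem~11]{Strassen}, and a reader who knows it can go straight to Subsection~\ref{subsec:max}. We include the usual proof by discretization; compare \cite{Dudley,Feldman,Koperberg}.

\begin{lemma}\label{lem:closed}
For every nonempty closed $F\subseteq S\times S$, some $\pi\in\Pi(\mu,\nu)$ satisfies $\pi(F)\ge 1-d_F$.
\end{lemma}

\begin{proof}
Fix a compatible metric on $S$ and the maximum metric on $S\times S$. For $\varepsilon>0$, let $F^\varepsilon$ be the closed set of points at distance at most $\varepsilon$ from $F$. By separability, $S$ has a finite Borel partition $C_0,\ldots,C_r$ in which $C_1,\ldots,C_r$ have diameter at most $\varepsilon$ and $\mu(C_0)+\nu(C_0)\le\varepsilon$. Put
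\[
 a_i:=\mu(C_i),\qquad b_j:=\nu(C_j),\qquad E:=\{(i,j):(C_i\times C_j)\cap F\ne\varnothing\},
\]
and regard $a,b$ as measures on $\{0,\ldots,r\}$. For any set $I$ of indices, each compact $K\subseteq\bigcup_{i\in I}C_i$ has $F[K]\subseteq\bigcup_{j\in E[I]}C_j$, so $\mu(K)\le b(E[I])+d_F$. Inner regularity then gives $a(I)\le b(E[I])+d_F$.

Form a network with an arc of capacity $a_i$ from the source to each left vertex $i$, an arc of capacity $b_j$ from each right vertex $j$ to the sink, and an arc of infinite capacity from left $i$ to right $j$ for each $(i,j)\in E$. If $I$ is the set of left vertices on the source side of a cut, then that cut has capacity at least $1-a(I)+b(E[I])\ge 1-d_F$. So some flow carries total mass at least $1-d_F$ along $E$. Pairing off the unused mass arbitrarily, we get a coupling $q$ of $a$ and $b$ with $q(E)\ge1-d_F$. Then
\[
 \pi_\varepsilon:=\sum_{i,j:\,q_{ij}>0}q_{ij}\;\mu(\,\cdot\mid C_i)\otimes\nu(\,\cdot\mid C_j)
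\]
belongs to $\Pi(\mu,\nu)$. Since $C_i\times C_j\subseteq F^\varepsilon$ whenever $(i,j)\in E$ and $i,j\ge1$, we have $\pi_\varepsilon(F^\varepsilon)\ge q(E)-a_0-b_0\ge 1-d_F-\varepsilon$.

The set $\Pi(\mu,\nu)$ is tight and weakly closed, so $\pi_\varepsilon$ converges weakly to some $\pi\in\Pi(\mu,\nu)$ along a sequence $\varepsilon\downarrow0$. The portmanteau theorem gives $\pi(F^\eta)\ge1-d_F$ for every $\eta>0$. Now let $\eta\downarrow0$.
\end{proof}

\subsection{Construction of the maximizer}\label{subsec:max}

Let $p$ denote the infimum in Theorem~\ref{thm:main}. By \eqref{eqn:weak}, it suffices to find an $F_\sigma$ set $A\in R^*$ with $\mu(A)-\nu(A)\ge p$.

Write $R=\bigcup_n R_n$ with $R_1\subseteq R_2\subseteq\cdots$ closed. The $R_n$ need not be transitive, but since $R$ is reflexive we may assume that they contain the diagonal. Abbreviate $D_n:=D_{R_n}$ and $d_n:=d_{R_n}$. Then $D_n\ge D_{n+1}$, and $d_n\ge p$ by Lemma~\ref{lem:closed}, because $R_n\subseteq R$. Choose compact sets $K_n$ with $D_n(K_n)\ge d_n-2^{-n}$, and define
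\[
 L_n:=\bigcap_{m\ge n}K_m,\qquad A_n:=R_n[L_n],\qquad A:=\bigcup_{n}A_n.
\]
The sets $L_n$ are compact and increasing. Hence the sets $A_n\supseteq L_n$ are closed and increasing, and $A$ is $F_\sigma$.

\smallskip
\textit{The set $A$ is monotone.} Let $y\in A_n$ and $(y,z)\in R$. Some $x\in L_n$ has $(x,y)\in R$, so by transitivity $(x,z)\in R_m$ for some $m\ge n$. As $x\in L_m$, we get $z\in A_m$.

\smallskip
\textit{The set $A$ is optimal.} For compact $K,M$ we have $R_n[K\cup M]=R_n[K]\cup R_n[M]$ and $R_n[K\cap M]\subseteq R_n[K]\cap R_n[M]$. Inclusion--exclusion for $\mu$ and $\nu$ thus gives
\begin{equation}\label{eqn:super}
 D_n(K\cap M)+D_n(K\cup M)\ge D_n(K)+D_n(M).
\end{equation}
Take $K=K_n$. Since $D_n(K_n\cup M)\le d_n\le D_n(K_n)+2^{-n}$ and $D_n\ge D_{n+1}$, we obtain
\begin{equation}\label{eqn:peel}
 D_n(K_n\cap M)\ge D_{n+1}(M)-2^{-n}\qquad\text{for every compact }M.
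\end{equation}
For $m>n$, use \eqref{eqn:peel} to remove $K_n,K_{n+1},\ldots,K_{m-1}$ in turn:
\[
 D_n(K_n\cap\cdots\cap K_m)\ge D_m(K_m)-\sum_{j=n}^{m-1}2^{-j}\ge d_m-\sum_{j=n}^{m}2^{-j}\ge p-2^{1-n}.
\]
Because $A_n\subseteq R_n[K_n\cap\cdots\cap K_m]$, it follows that
\[
 \mu(K_n\cap\cdots\cap K_m)-\nu(A_n)\ge p-2^{1-n}.
\]
As $m\to\infty$, the first term decreases to $\mu(L_n)\le\mu(A_n)$, so
\[
 \mu(A_n)-\nu(A_n)\ge p-2^{1-n}.
\]
Letting $n\to\infty$ gives $\mu(A)-\nu(A)\ge p$, which proves the positive part of Theorem~\ref{thm:main}. \qed

\section{Proof of Negative Part of Theorem~\ref{thm:main}}\label{sec:negative}

One uniform random variable can strictly exceed another with probability close to one, but not with probability one. This is the mechanism of \cite[Example~4.1]{JR}, and the shift behind it already appears in a classical example of Kellerer (see \cite[Example~1.1]{BLS}). We realize it directly for eventual domination.

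\begin{example}\label{ex:counter}
Let $R$ be the preorder $\preceq$ on $S=\R^\N$ from Example~\ref{ex:eventual}. Let $\mu$ and $\nu$ be the laws of the sequences
\begin{equation}\label{eqn:paths}
 X_k=2^kU+1\qquad\text{and}\qquad Y_k=2^kV,
\end{equation}
where $U$ and $V$ are uniform on $[0,1]$. Under any coupling $(X,Y)$ of $\mu$ and $\nu$, the variables $U:=(X_1-1)/2$ and $V:=Y_1/2$ are uniform and \eqref{eqn:paths} holds almost surely. For such paths, $X\preceq Y$ means that $2^k(V-U)\ge1$ for all large $k$, which is equivalent to $U<V$.

For $0<\varepsilon<1$, the choice $V=U+\varepsilon \bmod 1$ makes $U<V$ with probability $1-\varepsilon$, so the infimum in Theorem~\ref{thm:main} is zero. A coupling attaining it would have $U<V$ almost surely, contradicting $\mathbb E[U]=\mathbb E[V]$.
\end{example}

This completes the proof of Theorem~\ref{thm:main}. The same example shows that neither the Markov property nor antisymmetry restores attainment, two points also made in \cite[Section~4]{JR}. Both sequences are time-homogeneous Markov chains, since $X_{k+1}=2X_k-1$ and $Y_{k+1}=2Y_k$. Moreover, $S$ can be replaced by the compact set of paths $(2^ku+i)_{k\in\N}$ with $(u,i)\in[0,1]\times\{0,1\}$. On that set $\preceq$ is the lexicographic order of the pairs $(u,i)$, which is a total order.

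\end{document}
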